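# Lower Tails of the Empirical Discrepancy over Sets with Smooth Boundaries: a Phase Transition at Critical Smoothness

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\nu_n$ be the normalized empirical process of $n$ uniform points in the cube $I^d$, $d\ge2$. Let $\|\nu_n\|$ be its supremum norm over the subgraphs of the functions $I^{d-1}\to[0,1]$ in a Hölder ball of order $\alpha$. For $\alpha\ge d-1$ the probable size of $\|\nu_n\|$ is of larger order than its least possible size. We find how improbable the sizes in between are. At the critical order $\alpha=d-1$, where the central limit theorem fails,
$$\Pr\{\|\nu_n\|\le E\|\nu_{[n^\beta]}\|\}=\exp\big(-n^{\min\{1,\;d(1-\beta)/2\}+o(1)}\big),\qquad 0<\beta<1 .$$
Thus for $d\ge3$, but not for $d=2$, the discrepancy exceeds a fixed fraction of its mean outside an event of probability $\exp(-n^{1-o(1)})$.

For $\alpha>d-1$ we determine $-\log\Pr\{\|\nu_n\|\le t\}$ up to powers of $\log n$, for small $t$ down to a constant multiple of the least possible value. We also find the exact small-ball exponent of the Gaussian limit. There are consequences for convex sets in dimensions 2 and 3.

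## 1. Introduction

Let $d\ge2$, $m=d-1$, $\alpha\ge m$ and $K>0$. Write points of the unit cube $I^d$ as $z=(x,y)$ with $x\in I^m$. With $\alpha'$ the largest integer below $\alpha$, put
$$\|f\|_*=\max_{|p|\le\alpha'}\sup|D^pf|,\qquad \|f\|_\alpha=\|f\|_*+\max_{|p|=\alpha'}\sup_{x\ne x'}\frac{|D^pf(x)-D^pf(x')|}{|x-x'|^{\alpha-\alpha'}},$$
the suprema being over $I^m$. Let $\mathcal F$ be the set of $f:I^m\to[0,1]$ with $\|f\|_\alpha\le K$, and let $\chi_f$ be the indicator of $\{0\le y\le f(x)\}$. These sets form the class $\mathcal C(\alpha,d,K)$ of Dudley (1982), except that we take norms over $I^m$ and keep the graphs inside the cube.

Let $X_1,X_2,\dots$ be independent with the uniform law $P$ on $I^d$. Let $P_n$ be their empirical measure and $\nu_n=n^{1/2}(P_n-P)$. Set
$$\|\nu_n\|=\sup_{f\in\mathcal F}|\nu_n(\chi_f)|,\qquad e(k)=E\|\nu_{[k]}\|,\qquad \Gamma_n(t)=-\log\Pr\{\|\nu_n\|\le t\}.$$

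Dudley (1982) proved two kinds of lower bound. The first, following Bakhvalov, holds for *every* sample:
$$\|\nu_n\|\ge c\,t_n,\qquad t_n=n^{1/2-\alpha/(\alpha+d-1)} .$$
It is stated there for $\alpha<d-1$, where it also gives the right power of $n$ for a random sample, but its proof works for all $\alpha$.

The second concerns $\alpha=d-1$, where $t_n=1$. It says that $\|\nu_n\|\ge(\log n)^{1/2-o(1)}$ for *most* samples. We measure how far "most" is from "every".

**Theorem 1.** *Let $\alpha=d-1$, $0<\beta<1$ and $u_n/e(n^\beta)\to1$. Then*
$$\frac{\log\Gamma_n(u_n)}{\log n}\to\min\Big\{1,\ \frac{d(1-\beta)}2\Big\}.$$
*If $\beta<1-2/d$, then $n(\log n)^{-10d-3}\le\Gamma_n(u_n)\le Cn\log n$ for large $n$.*

**Corollary.** *Let $\alpha=d-1$. If $d=2$ and $0<a<1$, there is a $c>0$ with $n^c\le\Gamma_n(ae(n))\le n^{1-c}$ for large $n$. If $d\ge3$, there is an $a>0$ with $\Gamma_n(ae(n))\ge n(\log n)^{-10d-3}$ for large $n$.*

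*Remarks.* Since $e(n)=O(\log n)$, the general concentration inequalities, applied to $\|\nu_n\|$, give only a power of $\log n$ as a lower bound for $\Gamma_n$.

Theorem 1 neither uses nor determines the growth of $e(n)$. For $d=2$ its order is $(\log n)^{3/4}$ (Shor, 1986; Leighton and Shor, 1989). Leading constants for related planar problems have been found by Otto, Palmieri and Wagner (2025) and by Cheng, Otto, Palmieri and Wachtel (2026). Those results describe typical samples. Whenever $e(n)\sim c(\log n)^{3/4}$, the exponent in Theorem 1 at the level $ae(n)$ is $\min\{1,d(1-a^{4/3})/2\}$.

For smoother boundaries the same method gives an explicit answer. Put
$$\gamma=\frac{2d\alpha}{\alpha-d+1}.$$

**Theorem 2.** *Let $\alpha>d-1$. There are $c,C>0$ such that for large $n$ and $Ct_n\le t\le c$,*
$$(\log n)^{-10d-3}\min(n,t^{-\gamma})\le\Gamma_n(t)\le C(\log n)\min(n,t^{-\gamma}).$$

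Let $M_n(t)$ be the least number of sample points that must be moved, within $I^d$, to obtain $\|\nu_n\|\le t$. Related questions for intervals and boxes are studied by Bilyk and Steinerberger (2025) and by Smirnov and Vershynin (2026).

**Theorem 3.** *Let $\alpha$ and $u_n$ be as in Theorem 1, or let $\alpha>d-1$ and $u_n=t_n^{\,b}$ with $0<b<1$. Then with probability tending to 1,*
$$M_n(u_n)=(n\Gamma_n(u_n))^{1/2}\,n^{o(1)}.$$

For $\alpha>d-1$ let $G$ be the Gaussian limit of $\nu_n$.

**Theorem 4.** *Let $\alpha>d-1$. For small $t$,*
$$ct^{-\gamma}\le-\log\Pr\{\|G\|\le t\}\le Ct^{-\gamma}.$$
*For large $n$, every coupling of $\nu_n$ and $G$ has $\Pr\{\|\nu_n-G\|>cn^{-1/\gamma}\}\ge1/2$.*

For small balls over orthants, see Bass (1988) and Talagrand (1994). Massart (1989) constructed couplings that attain the rate $n^{-1/\gamma}$ up to logarithms. The second assertion of Theorem 4 is a short by-product of the first. It is a counterpart of the lower bounds of Beck (1985) for balls and of Rio (1993) for partial-sum processes over sets with smooth boundaries.

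**Theorem 5.** *For the convex subsets of $I^2$, Theorem 4 holds with $\gamma=8$. For the convex subsets $A$ of $I^3$, there is an $a>0$ such that for large $n$*
$$\Pr\{\sup_A|\nu_n(A)|\le ae(n)\}\le\exp(-n/(\log n)^{33}),$$
*where $e(n)$ is taken for $d=3$, $\alpha=2$, $K=1/8$.*

The sharp exponent of Theorem 1 is not claimed here for convex sets or lower layers.

The exponents arise as follows. Fluctuations on vertical scales above $\delta$ can be removed by prescribing the number of points in each cube of side $\delta$. This costs about $\delta^{-d}$ in log-probability, while prescribing the whole sample costs only about $n$ (Sect. 2).

The main task is to show that nothing is cheaper. At critical smoothness, disjoint regions of the cube account for a cost of only $\delta^{-2}$, so for $d\ge3$ overlapping regions of all slopes must be used. We show that almost all the discrepancy on scales below $\delta$ is detected by an average of differences of indicators whose *supremum norm* is very small. This average is built by repeatedly making the sample independent of a short description of the test function (Sects. 3–4).

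Theorem 2 is proved in Sect. 4, Theorems 1 and 3 in Sect. 5, and Theorems 4 and 5 in Sect. 6.

## 2. Lemmas: Poisson Processes and Well-Distributed Samples

Constants $c,C$ depend on $d,\alpha,K$, and $C_\varepsilon$ also on a small $\varepsilon>0$. Put
$$\zeta=m/\alpha,\quad L=\log n,\quad \delta_n=n^{-1/(1+\zeta)},\quad \kappa=\kappa(\delta)=\delta^{(1-\zeta)/2},\quad N=\min(n,\delta^{-d}).$$
Then $t_n=\kappa(\delta_n)=n^{1/2}\delta_n=n^{-1/2}\delta_n^{-\zeta}$.

Nets and diameters refer to the supremum norm. The set $\mathcal F$ is convex and uniformly Lipschitz. It contains $c_0+h$ whenever $\|h\|_\alpha\le c_0:=\min(K,1)/2$. By the Kolmogorov–Tikhomirov theorem, each of its subsets has a $\rho$-net of size at most $\exp(C\rho^{-\zeta})$; see Dudley (2014). Shifting the sample vertically shows that a supremum over a subset of $\mathcal F$ equals almost surely the supremum over a countable dense part of it.

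Let $Y_\lambda$ be the centered Poisson process of intensity $\lambda$ on $\mathbb R^d$. For a bounded function $f$ of bounded support put $\chi_f=1_{\{y\le f(x)\}}-1_{\{y<0\}}$ and $Y_\lambda(f)=Y_\lambda(\chi_f)$. Functions on $I^m$ are extended by 0. Define
$$S_\lambda(\mathcal A)=\lambda^{-1/2}E\sup_{f\in\mathcal A}Y_\lambda(f),\qquad V(\lambda,\delta)=\sup\{S_\lambda(\mathcal A):\mathcal A\subset\mathcal F,\ \operatorname{diam}\mathcal A\le\delta\}.$$
For a fixed function $f_0$, a Borel set $O\subset\mathbb R^m$ and $0<t\le1$,
$$\begin{gathered}S_\lambda(\mathcal A+f_0)=S_\lambda(\mathcal A),\qquad S_\lambda(t\mathcal A)=t^{1/2}S_{t\lambda}(\mathcal A)\ge tS_\lambda(\mathcal A),\\ S_\lambda(1_O\mathcal A)\le S_\lambda(\mathcal A)\le S_\lambda(1_O\mathcal A)+S_\lambda(1_{O^c}\mathcal A).\end{gathered}\tag{2.1}$$
These follow from a vertical shear, a vertical dilation, thinning and Jensen's inequality.

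We use two standard estimates. First, suppose each of $Z_1,\dots,Z_q$ is a supremum of sums $\sum_i(g(\xi_i)-Eg(\xi_i))$, where the $\xi_i$ are independent, $|g|\le1$, and each sum has variance at most $w$. Talagrand's inequality, for both tails and in the form of Klein and Rio (2005), gives
$$E\max_j|Z_j-EZ_j|\le\varepsilon\max_jEZ_j+C\big((wH)^{1/2}+H/\varepsilon\big),\qquad H=\log 2q.\tag{2.2}$$
By passage to the limit, this holds for Poisson processes too.

Second, let $\mathcal A\subset\mathcal F$ have diameter at most $\delta$, where $\delta\ge\delta_n$. Chaining with Bernstein's inequality over the dyadic scales from $\delta$ to $\delta_n$ gives
$$E\sup_{f,f'\in\mathcal A}|\nu_n(\chi_f-\chi_{f'})|\le\begin{cases}C\kappa,&\zeta<1,\\ CL,&\zeta=1.\end{cases}\tag{2.3}$$
The same bound holds for $n^{-1/2}Y_n$ and for the symmetrized empirical process. The last step of the chaining counts points in $\exp(Cn\delta_n)$ tubes of volume at most $2\delta_n$. It shows that replacing $\mathcal A$ by a $\delta_n$-net changes $n^{-1/2}E\sup(\pm Y_n)$ by at most $Ct_n$.

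The next lemma is a form of Lindeberg's method for a smoothed maximum (compare Chatterjee, 2005).

**(2.4) Lemma.** *Let $\mathcal A$ be finite, $B:\mathcal A\to\mathbb R$, and $\sigma,\sigma'\in\{-1,1\}$. Then*
$$E\max_{\mathcal A}(B+\sigma\lambda^{-1/2}Y_\lambda)\ \ge\ E\max_{\mathcal A}(B+\sigma'e^{-\varepsilon}\mu^{-1/2}Y_\mu)-\frac{\log|\mathcal A|}{\varepsilon\min(\lambda,\mu)^{1/2}}.$$

*Proof.* Let $T=\varepsilon\min(\lambda,\mu)^{1/2}$ and $F(u)=T^{-1}\log\sum_fe^{Tu_f}$. Then $0\le F-\max\le T^{-1}\log|\mathcal A|$.

For fixed $u$ and $z$ put $\varphi(t)=F(u+t\chi_\cdot(z))$. The numbers $\chi_f(z)$ lie in an interval of length 1, so $|\varphi'''|\le T\varphi''$. Hence for $|t|\le\varepsilon/T$,
$$\tfrac12e^{-\varepsilon}t^2\varphi''(0)\le\varphi(t)-\varphi(0)-t\varphi'(0)\le\tfrac12e^{\varepsilon}t^2\varphi''(0).$$

With $Y,Y'$ independent, let $U_s=B+\sigma\lambda^{-1/2}Y_{s\lambda}+\sigma'e^{-\varepsilon}\mu^{-1/2}Y'_{(1-s)\mu}$. Taking $u=U_s$ and using the Poisson generator,
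$$\frac d{ds}EF(U_s)\ge\tfrac12\big(e^{-\varepsilon}-e^{\varepsilon}e^{-2\varepsilon}\big)E\!\int\varphi''(0)\,dz=0 .$$
So $EF(U_1)\ge EF(U_0)$. Q.E.D.

Applying the lemma to a $\delta_n$-net, we get for every $\mathcal A\subset\mathcal F$
$$n^{-1/2}E\sup_{\mathcal A}(-Y_n)\le(1+\varepsilon)S_n(\mathcal A)+C_\varepsilon t_n.\tag{2.5}$$

**(2.6) Proposition.** *For large $n$ we have $\Gamma_n(Ct_n)\le CnL$, and for $\delta_n\le\delta\le1$,*
$$\Gamma_n\big((1+\varepsilon)V(n,\delta)+C_\varepsilon\kappa\big)\le C_\varepsilon NL .$$

*Proof.* A composite product Gauss rule on $I^m$ with $O(\delta_n^{-\zeta})=O(n\delta_n)$ nodes $x_i$ and positive weights $w_i$ integrates every $f\in\mathcal F$ with error $O(\delta_n)$. Choose integers $n_i\ge0$ with sum $n$ and $|n_i-nw_i|\le1$. Place $n_i$ equally spaced points on the vertical segment over $x_i$.

Even if each point is displaced by up to $\delta_n$, the number of points under $f$ is
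$$\sum_i\big(n_if(x_i)+O(n_i\delta_n+1)\big)=n\!\int f+O(n\delta_n).$$
A random sample is such a displacement with probability at least $(c\delta_n^d)^n$. This proves the first assertion, and also the second when $n\delta^d\le3\varepsilon^{-2}$.

Suppose $n\delta^d>3\varepsilon^{-2}$. Starting from $I^d$, cut any box of volume $j/n>\delta^d$ across its longest side in the ratio $\lfloor j/2\rfloor:\lceil j/2\rceil$. We end with at most $3\delta^{-d}$ boxes $Q$ of diameter at most $C\delta$. Their volumes are $j_Q/n$, with integers $j_Q\ge\varepsilon^{-2}$.

Let $\mathcal E$ be the event that each $Q$ contains $j_Q$ points. This is the most likely vector of counts, so $\Pr(\mathcal E)\ge(n+1)^{-3\delta^{-d}}$. Given $\mathcal E$, the measure $\mu=n(P_n-P)$ comes from $j_Q$ independent uniform points in each $Q$.

Extend these to an infinite sequence in each box, and construct $Y_n|_Q$ from its first $J_Q$ terms, with $J_Q$ Poisson of mean $j_Q$. Then
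$$E(Y_n|_Q\mid\mu)=c_Q\,\mu|_Q,\qquad c_Q=E\min(J_Q,j_Q)/j_Q\ge1-\varepsilon .$$
Multiplying independent centered summands by numbers in $[0,1]$ cannot increase an expected supremum. So for any $\mathcal A\subset\mathcal F$,
$$(1-\varepsilon)E\big(\sup_{\mathcal A}\pm\mu(\chi_f)\mid\mathcal E\big)\le E\sup_{\mathcal A}(\pm Y_n).$$

Only boxes meeting the graph of $f$ contribute to the conditional variance of $\mu(\chi_f)$, which is therefore at most $Cn\delta$. Cover $\mathcal F$ by $\exp(C\delta^{-\zeta})$ sets of diameter $\delta$. Then (2.2) and (2.5) give
$$E(\|\nu_n\|\mid\mathcal E)\le(1+C\varepsilon)V(n,\delta)+C_\varepsilon\kappa .$$
By Markov's inequality, $\|\nu_n\|$ is at most $1+\varepsilon$ times this bound with conditional probability at least $\varepsilon/2$. Rename $\varepsilon$. Q.E.D.

## 3. Lemmas: Smoothing and Decoupling

Fix $0<b\le1/(4d)$. Identify $\theta=(a,s)\in\Theta=[-b,b]\times[-b,b]^m$ with the affine function $a+s\cdot x$. Integrals in $\theta$, $a$ and $s$ are taken with respect to uniform probability measures. In this section constants may depend on $b$.

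The first lemma says that an average over slopes is smooth, even when each plane is perturbed in an unrelated way. Its mechanism is that of velocity averaging (Golse, Lions, Perthame and Sentis, 1988).

**(3.1) Lemma.** *Let $h_\theta$ be a measurable family of functions on $I^m$ with $|h_\theta|\le\delta$ and $\|h_\theta\|_\alpha\le2K$. Let*
$$g=\int(\chi_{\theta+h_\theta}-\chi_\theta)\,d\theta .$$
*For $\delta\le r\le1$ there is a trigonometric polynomial $g_r$, with frequencies $(\xi,\eta)\in\mathbb Z^m\times\mathbb Z$ satisfying $|\xi|\le2/r$ and $|\eta|\le1/r$, such that*
$$\int_{I^m\times[-\pi,\pi]}|g-g_r|^2\le C\kappa^2\delta\,r^m .$$

*Proof.* We may assume $\delta$ small. Put $\ell=\delta^{1/\alpha}$, so that $\kappa^2\delta=\delta^2\ell^{-m}$. Using a linear extension operator and a cut-off, extend the $h_\theta$ to have support in $(-1,2)^m$, with $|h_\theta|\le C\delta$ and bounded Hölder norm. By interpolation, their derivatives of order $j\le m$ are at most $C\delta\ell^{-j}$. Now $g$ is supported in $(-\pi,\pi)^d$, and we estimate its Fourier coefficients.

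Put
$$F_{s,\eta}(x)=\int e^{-i\eta a}\int_0^{h_{a,s}(x)}e^{-i\eta y}\,dy\,da,\qquad\text{so that}\qquad \hat g(\xi,\eta)=\int\hat F_{s,\eta}(\xi+\eta s)\,ds .$$

Fix $x$ and $s$. If $|w|\le1$, the image of $w(a)\,da$ under $a\mapsto a+h_{a,s}(x)$ has variation at most $C(u+\delta)$ on any interval of length $u$. Fejér's kernel then gives, for $R\ge1$,
$$\sum_{|\eta|\le2R}\Big|\int w(a)e^{-i\eta(a+h_{a,s}(x))}da\Big|^2\le C(1+R\delta).$$

A derivative of order $m$ of $\int_0^he^{-i\eta y}dy$ has the form $e^{-i\eta h}\sum_{j=1}^m\eta^{j-1}w_j$. Here $w_j$ does not depend on $\eta$, and $|w_j|\le C\delta^j\ell^{-m}$. Therefore
$$\sum_{|\eta|\le2R}|D^mF_{s,\eta}(x)|^2\le C\delta^2\ell^{-2m}(1+R\delta)^{2m-1}.\tag{3.2}$$

We also have
$$\sum_{R<|\eta|\le2R}|F_{s,\eta}(x)|^2\le C\delta^2/(1+R\delta).$$
For $R\delta\le1$ this is Parseval's identity, since the $F_{s,\eta}(x)$ are the Fourier coefficients of a function bounded by $C\delta$. For $R\delta>1$, write the inner integral as $(1-e^{-i\eta h})/(i\eta)$ and use the Fejér bound.

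Let $\ell_R=\ell/(1+R\delta)$. Parseval's identity on the shifted lattice $\mathbb Z^m+\eta s$ now gives
$$\sum_{R<|\eta|\le2R}\sum_\xi(1+\ell_R|\xi+\eta s|)^{2m}|\hat F_{s,\eta}(\xi+\eta s)|^2\le\frac{C\delta^2}{1+R\delta}.$$
For these $\eta$ we have $\int(1+\ell_R|\xi+\eta s|)^{-2m}ds\le C(\ell_RR)^{-m}$. By the Cauchy–Schwarz inequality in $s$,
$$\sum_{R<|\eta|\le2R}\sum_\xi|\hat g(\xi,\eta)|^2\le C\delta^2\ell^{-m}R^{-m}(1+R\delta)^{m-1}.$$
Summing over $R=2^j/r$, $j\ge0$, gives $C\delta^2(r/\ell)^m$, because $r\ge\delta$.

It remains to treat $|\eta|\le1/r$ and $|\xi|>2/r$. There $|\xi+\eta s|\ge1/r$, so by (3.2) these frequencies contribute at most $C\delta^2(r/\ell)^{2m}$. They also contribute at most $C\delta^2$, since $|g|\le C\delta$. The geometric mean of the two bounds is the one required. Q.E.D.

The second lemma makes a sample independent of a statistic by changing it slightly. The coupling is that of Marton (1996).

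**(3.3) Lemma.** *Let $X=(X_1,\dots,X_n)$, and let $\Phi(X)$ take at most $e^H$ values. On an enlarged space there is an $X'$ with the law of $X$, independent of $\Phi(X)$, with the following property. If $g$ is a bounded function on $I^d$ depending measurably on $X$, and $\|g\|_{L^2(P)}\le\sigma$ always, then*
$$\Big|E\sum_i\big(g(X_i)-g(X_i')\big)\Big|\le(2H)^{1/2}\Big[\Big(E\sum_ig(X_i)^2\Big)^{1/2}+n^{1/2}\sigma\Big].$$

*Proof.* Let $q_i$ be the conditional density of $X_i$ given $\Phi,X_1,\dots,X_{i-1}$. The chain rule for entropy gives $\sum_iE\int q_i\log q_i\,dP\le H$. Put
$$a_i=(1-1/q_i(X_i))^+,\qquad d_i=\int(1-q_i)^+dP.$$
Then $d_i$ is the conditional mean of $a_i$. Since $q\log q-q+1\ge(q-1)^2/(2\max(q,1))$,
$$\sum_iEa_i^2\le2H,\qquad\sum_iE\|(1-q_i)^+\|_2^2\le2H .$$

Use fresh randomness for each $i$. With probability $1-a_i$ set $X_i'=X_i$; otherwise draw $X_i'$ from the density $(1-q_i)^+/d_i$. Given $\Phi$ and all $X_j,X_j'$ with $j<i$, the density of $X_i'$ is $\min(q_i,1)+(1-q_i)^+=1$. So $X'$ has the stated law and independence.

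Finally, with $0/0=0$,
$$|E(g(X_i)-g(X_i')\mid X)|\le a_i|g(X_i)|+\sigma\|(1-q_i)^+\|_2\,a_i/d_i .$$
The last term has mean $\sigma E\|(1-q_i)^+\|_2$. Sum over $i$ and apply the Cauchy–Schwarz inequality. Q.E.D.

## 4. Small Test Functions; Proof of Theorem 2

**(4.1) Proposition.** *Let $n\ge n_0(\varepsilon)$ and $\delta_n\le\delta\le1$. There is a function $Z$ of the sample such that:*

i) *$Z\le\|\nu_n\|$ for every sample;*

ii) *$EZ\ge(1-2\varepsilon)V(n,\delta)-C_\varepsilon(t_n+\delta+\kappa/L)$;*

iii) *moving one point changes $Z$ by at most $C_\varepsilon\kappa L^{5d}(nN)^{-1/2}$.*

By iii) and the bounded differences inequality (McDiarmid, 1989),
$$\Pr\{Z\le EZ-\kappa/L\}\le\exp\big(-N/(C_\varepsilon L^{10d+2})\big).\tag{4.2}$$

Until the proposition is proved, all constants may depend on $\varepsilon$.

Take a $\delta_n$-net $\mathcal A_0$ of a set that nearly attains $V(n,\delta)$, and put $\mathcal A=(1-\varepsilon)\mathcal A_0+\varepsilon c_0$. By (2.1),
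$$S_n(\mathcal A)\ge(1-\varepsilon)V(n,\delta)-Ct_n,\qquad\log|\mathcal A|\le Cn^{1/2}t_n .$$
Choose $b=b(\varepsilon)$ so small that $f+\theta\in\mathcal F$ for all $f\in\mathcal A$ and $\theta\in\Theta$. Fix $f_0\in\mathcal A$, and let $\pi$ be the law of a maximizer of $Y_n$ on $\mathcal A$.

A *rule* $\omega$ assigns measurably to each $\theta$ a probability $\omega_\theta$ on $\mathcal A$. Its test function is
$$g_\omega=\int\sum_{f\in\mathcal A}(\omega_\theta(f)-\pi(f))\,\chi_{f+\theta}\,d\theta .$$
The integrand vanishes unless $|y-f_0(x)-\theta(x)|\le\delta$. Averaging in $a$ therefore gives $\|g_\omega\|_\infty\le C\delta$. The set of all $g_\omega$ is separable in the supremum norm.

In the coordinates $(x,y-f_0(x))$, each $g_\omega$ is a difference of two mixtures of functions of the kind in Lemma 3.1. So there are spaces $E_r\subset L^2(P)$, containing the constants and growing as $r$ decreases, such that for every rule
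$$\dim E_r\le Cr^{-d},\qquad\operatorname{dist}(g_\omega,E_r)^2\le C\kappa^2\delta r^m\qquad(\delta\le r\le1).\tag{4.3}$$

Call a rule $\omega(X)$ depending on the sample *balanced* if $E\omega_\theta(X)=\pi$ for all $\theta$.

**(4.4) Lemma.** *For each balanced rule $\omega$ there is a balanced rule $\omega^*$ such that*
$$|E\nu_n(g_{\omega^*})-E\nu_n(g_\omega)|\le C\kappa/L$$
*and $\|g_{\omega^*}\|_\infty\le C\kappa L^{5d}N^{-1/2}$ for every sample.*

*Proof.* We reduce the bound on the supremum norm by a factor 4 at a time. Let $\Lambda=L^{10}$ and $\rho_j=4^{-j}$. Let $j_0$ be the largest integer with $\rho_{j_0}\ge\delta\Lambda^{1/2}$.

For $j\ge j_0$, let $f^j$ be a nearest point to $f$ in a $\rho_j$-net of $\mathcal A$ of size at most $\exp(C\rho_j^{-\zeta})$. Use the net $\{f_0\}$ when $\rho_j\ge\delta$. Define functions of $(z,\theta,f)$ by
$$w_j=\frac{f^j(x)+\theta(x)-y}{\rho_j},\qquad u_j=\min(1,w_j^+),\qquad\tau_j=\min(1,(4-|w_j|)^+).$$
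If $|f(x)+\theta(x)-y|\le2\rho_j$ then $\tau_j=1$. Otherwise $u_j=u_{j+1}=\chi_{f+\theta}$ and $\tau_{j+1}=0$. Hence
$$|u_j-\chi_{f+\theta}|\le\tau_j,\qquad|u_{j+1}-u_j|\le\tau_j,\qquad\tau_{j+1}\le\tau_j .\tag{4.5}$$

Let $T_j^\omega(z)$ and $\Delta_j^\omega(z)$ be the means of $\tau_j$ and $u_j-u_{j-1}$ under $d\theta\,\omega_\theta(df)$. They do not depend on $\omega$ when $\rho_j\ge\delta$. For the constant rule $\pi$, averaging in $a$ gives $T_j^\pi\le C\rho_j$. By (4.5), for any $J\ge j_0$,
$$|g_\omega|\le\sum_{j_0<j\le J}|\Delta_j^\omega-\Delta_j^\pi|+T_J^\omega+T_J^\pi .\tag{4.6}$$

Say that a balanced rule is *at stage $J$* if, for every sample,
$$T_j^\omega\le C_1\rho_j\ \ (j_0\le j\le J),\qquad\|g_\omega\|_\infty\le C_1\rho_J,\qquad\|g_\omega\|_2\le C_1\rho_J\Lambda^{-1/2}.\tag{4.7}$$
For large $C_1$, every balanced rule is at stage $j_0$.

Suppose $\omega$ is at stage $J$. Put $\rho=\rho_{J+1}$ and $A=\kappa^2/\rho^2$, and assume
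$$A\le N\Lambda^{-d}.\tag{4.8}$$
This implies $\rho\ge1/n$ and $J-j_0\le CL$. We construct a rule at stage $J+1$.

*Describing the functions $T_j$ and $\Delta_j$.* We use Maurey's sampling argument (Pisier, 1981). Let $j\le J+1$ with $\rho_j<\delta$. Draw $n_j=\lceil CL^3\rho_j/\rho^2\rceil$ independent pairs from $d\theta\,\omega_\theta(df)$.

By (4.5) and (4.7), both $\tau_j$ and $u_j-u_{j-1}$ have second moment at most $4C_1\rho_j$ at each $z$. Apply Bernstein's inequality on a grid of mesh $n^{-3}$ in $I^d$. For large $C$, some draw has averages within $\rho/L$ of $T_j^\omega$ and $\Delta_j^\omega$ at every grid point.

The functions involved are $Cn$-Lipschitz in $(z,\theta)$. So after the drawn $\theta$ are rounded to a grid of mesh $n^{-3}$, the errors are at most $2\rho/L$ on all of $I^d$.

These approximations are determined by a list of $n_j$ triples $(\theta,f^j,f^{j-1})$. The logarithm of the number of such lists is at most
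$$Cn_j(L+\rho_j^{-\zeta})\le CL^4\rho_j^{1-\zeta}\rho^{-2}\le CL^4A .$$

*Describing $g_\omega$ in $L^2$.* Define $r$ by $\kappa^2\delta r^m=\rho^2/\Lambda$. By (4.8),
$$\delta/r=(A\Lambda\delta^d)^{1/m}\le1/\Lambda,\qquad r^{-d}=A\Lambda\delta/r\le A .$$
If $r\le1$, then (4.3) shows that $\exp(CLA)$ functions suffice to approximate every $g_\omega$ within $C\rho\Lambda^{-1/2}$ in $L^2$. If $r>1$, the function 0 suffices, since then $\delta^2\le\kappa^2\delta<\rho^2/\Lambda$.

*The new rule.* Let $\Phi(X)$ consist of all these descriptions of $\omega(X)$, taking each time the first suitable one in a fixed order. It has at most $e^H$ values, with $H\le CL^5A$. Take $X'$ from Lemma 3.3 and set
$$\omega'(X')=E\big(\omega(X)\mid X'\big).$$
This rule is balanced.

Let $\Psi(\omega)$ be one of the described objects $T_j^\omega$, $\Delta_j^\omega$ or $g_\omega$. It is affine in $\omega$, and in the relevant norm it lies within some $\epsilon_0$ of a function of $\Phi(X)$. Since $\Phi(X)$ is independent of $X'$, the conditional mean $\Psi(\omega')$ lies within $2\epsilon_0$ of $E\Psi(\omega)=\Psi(\pi)$. On the exceptional null set we put $\omega'=\pi$. Thus for $j\le J+1$,
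$$|T_j^{\omega'}-T_j^\pi|\le4\rho/L,\qquad|\Delta_j^{\omega'}-\Delta_j^\pi|\le4\rho/L,\qquad\|g_{\omega'}\|_2\le C\rho\Lambda^{-1/2}.$$
By (4.6), $\|g_{\omega'}\|_\infty\le C\rho$. The constants in these conclusions do not depend on $C_1$, which affects only the length of the descriptions. So $\omega'$ is at stage $J+1$, provided $C_1$ was chosen large enough.

*The loss.* Apply symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) to the class of test functions obeying the last two bounds in (4.7). Then use (2.3) for each class $\mathcal A+\theta$. This gives
$$E\sum_ig_\omega(X_i)^2\le Cn\rho^2/\Lambda+C\rho\,n^{1/2}\kappa L\le Cn\rho^2L/\Lambda ,$$
where the last step uses $A/n\le\Lambda^{-2}$.

Let $\nu_n'$ be the empirical process of $X'$. Then $E\nu_n'(g_{\omega'})=E\nu_n'(g_\omega)$, so by Lemma 3.3
$$|E\nu_n'(g_{\omega'})-E\nu_n(g_\omega)|\le C(L^5A\cdot\rho^2L/\Lambda)^{1/2}=C\kappa L^{-2}.$$

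Repeat the construction until (4.8) fails. This takes at most $CL$ steps, and at the end $\rho_J\le4\kappa(\Lambda^d/N)^{1/2}$. Q.E.D.

*Proof of Proposition 4.1.* Put
$$v_0=e^{-\varepsilon}S_n(\mathcal A)-\varepsilon^{-1}n^{-1/2}\log|\mathcal A|\ \ge\ (1-2\varepsilon)V(n,\delta)-Ct_n .$$
By Lemma 2.4 and the definition of $\pi$, for every $B$ and either sign,
$$E\max_{\mathcal A}(B\pm n^{-1/2}Y_n)\ge\pi(B)+v_0.\tag{4.9}$$

We claim that there are randomized choices $f^+,f^-\in\mathcal A$, *both of law $\pi$*, with $\pm n^{-1/2}EY_n(f^\pm)\ge v_0$. For a fixed sign, consider the pairs $(\pi',t)$ such that some choice of law $\pi'$ achieves at least $t$. They form a convex set, which is closed by weak-* compactness. It contains $(\pi,t)$ for very negative $t$. A hyperplane separating it from $(\pi,v_0)$ would therefore give a $B$ contradicting (4.9). This proves the claim.

For each $\theta$, apply these choices to the Poisson process sheared by $\theta$. We obtain random rules $\omega^\pm$ with mean $\pi$ and $\pm n^{-1/2}EY_n(g_{\omega^\pm})\ge v_0$.

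Realize the Poisson points in $I^d$ as $X_1,\dots,X_{n'}$, with $n'$ Poisson of mean $n$. For any rule,
$$|n^{-1/2}Y_n(g_\omega)-\nu_n(g_\omega)|\le C\delta|n'-n|n^{-1/2}.$$
Conditioning on $X_1,\dots,X_n$ thus gives balanced rules with $\pm E\nu_n(g_{\omega^\pm})\ge v_0-C\delta$. Apply Lemma 4.4 to both.

Let $U$ be the supremum bound in that lemma, and define
$$Z=\tfrac12\sup\{\nu_n(g_\omega-g_{\omega'}):\ \|g_\omega\|_\infty\le U,\ \|g_{\omega'}\|_\infty\le U\}.$$
Then ii) and iii) hold. The terms involving $\pi$ cancel in $g_\omega-g_{\omega'}$, leaving a difference of two averages of indicators from our class. This gives i). Q.E.D.

*Proof of Theorem 2.* We first show that for $\delta\ge\delta_n$,
$$c\kappa\le V(n,\delta)\le C\kappa .$$
The upper bound is (2.3). For the lower bound, divide $I^m$ into $j^m$ equal cubes, with $j=\lceil\delta^{-1/\alpha}\rceil$. On each cube we may add to $c_0$ a smooth bump of height $cj^{-\alpha}$. Keep the bumps on which $Y_n$ is positive. Each has volume of order $\delta^{1+\zeta}\ge1/n$, so the expected gain is at least
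$$c\delta^{-\zeta}(n\delta^{1+\zeta})^{1/2}=cn^{1/2}\kappa .$$

Note that $\delta^{-d}=\kappa^{-\gamma}$. Take $\varepsilon=1/4$. Proposition 2.6, with $\kappa$ a small multiple of $t$, gives the upper bound on $\Gamma_n(t)$.

For the lower bound, take $\kappa$ a large multiple of $t$. Since $t_n/t$ is small and $\delta\le\kappa^2$, Proposition 4.1 gives $EZ-\kappa/L\ge2t$ when $t$ is small and $n$ is large. Now apply (4.2). Q.E.D.

## 5. Proof of Theorems 1 and 3

Until the proof of Theorem 3, let $\alpha=m$, so that $\kappa=t_n=1$. Put $v(k)=V(k,1)=S_k(\mathcal F)$.

Theorem 3 of Dudley (1982) says in particular that $k^{-1/2}\sup|Y_k|\to\infty$ in probability over his class $\mathcal C(m,d,c_0)$. With Jensen's inequality, (2.1) and (2.5), this gives $v(k)\to\infty$.

The two one-sided suprema of $\nu_k$ have bounded variance, and Poissonization changes their means by $O(1)$. So by (2.5),
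$$e(k)/v(k)\to1 .$$

It remains to compare $V$ with $v$, and to show that $v$ grows at a definite rate. The splitting into scales below is in the spirit of Dudley (1982) and of Otto and Palmieri (2026).

**(5.1) Lemma.** *If $0<\delta,\delta'\le1$ and $n\delta^2=n'\delta'^2\ge1$, with $n,n'$ real, then*
$$V(n,\delta)\le(1+\varepsilon)V(n',\delta')+C_\varepsilon .$$

*Proof.* A set of diameter $\delta$ is covered by $\exp(CB/\delta)$ sets of diameter $\delta/B$. So (2.2) gives
$$V(n,\delta)\le(1+\varepsilon)V(n,\delta/B)+C(\varepsilon,B).\tag{5.2}$$
It thus suffices to prove $S_n(\mathcal A)\le(1+C\varepsilon)V'$, where $V'=V(n',\delta')$, when $\operatorname{diam}\mathcal A\le\delta/B$.

We choose, in this order and depending only on $\varepsilon$, an integer $q>2$ with $(1-2/q)^m\ge1-\varepsilon$, a small $\varepsilon'$, and a large $B$.

Let $D^mf$ be the tensor of derivatives of order $m$. For a suitable norm on tensors, $\|f\|_\alpha=\|f\|_*+\operatorname{ess\,sup}|D^mf|$. Fix $f_0\in\mathcal A$ and put $R=K-\|f_0\|_*$. By interpolation, $|D^mf|\le R+\varepsilon$ for all $f\in\mathcal A$.

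For a cube $Q$, let $\mathcal H_Q(A,R')$ be the set of $h\in C^{m-1,1}(\mathbb R^m)$ that vanish off $Q$ and satisfy $|A+D^mh|\le R'$. By scaling,
$$S_n(\mathcal H_Q(A,R'))=|Q|\,\psi_k(A,R'),\qquad k=n|Q|^2,$$
where $\psi_k(A,R')=S_k(\mathcal H_{I^m}(A,R'))$. By (2.1), $\psi_k(A,R')\le C\psi_k(0,1)$ for bounded $A$ and $R'$.

*Choice of a scale.* Call a cube $Q$ of side $\ell$ *good* if $|f_0-P_Q|\le\varepsilon'\ell^m$ on $Q$ for some polynomial $P_Q$ with $D^mP_Q=A_Q$, where $A_Q$ is the average of $D^mf_0$ on $Q$.

There are an integer $j$ and an $\eta>0$, depending on $\varepsilon'$, with this property: $Q$ is good whenever the averages of $D^mf_0$ on its $j^m$ subcubes are within $\eta$ of $A_Q$ in $L^2$ mean. Indeed, on the unit cube, bounded weak convergence of $D^mf$ to a constant implies uniform convergence of $f$ modulo polynomials of lower degree.

The averages of $D^mf_0$ over $j$-adic cubes form a bounded martingale. Among any $C/(\varepsilon\eta^2)$ consecutive generations, one has mean square increment at most $\varepsilon\eta^2$. So we can partition $I^m$ into cubes of a side $\ell$ with
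$$\delta/(B\varepsilon')\le\ell^m\le C(\varepsilon,\varepsilon')\delta/B,$$
in such a way that the good cubes have total volume at least $1-\varepsilon$.

*Upper bound.* Put $\tau=\ell/q$, and let $Q^\circ$ be the cube concentric with $Q$ of side $\ell-2\tau$. For a good $Q$, take a smooth cut-off $0\le\phi\le1$ supported in $Q$ and equal to 1 on $Q^\circ$.

For $f\in\mathcal A$ let $h=\phi(f-P_Q)$. Then $A_Q+D^mh$ differs from $(1-\phi)A_Q+\phi D^mf$ by terms containing lower derivatives of $f-P_Q$. By interpolation these total at most $\varepsilon$ if $\varepsilon'$ is small. Hence $h\in\mathcal H_Q(A_Q,R+2\varepsilon)$.

The part of $I^m$ outside these $Q^\circ$ has volume at most $2\varepsilon$ and consists of cubes of side $\tau$. On each of them $|f-f_0|\le\tau^m$. So $f-f_0$ extends to a member of $\mathcal H(0,C)$ on the tripled cube. By (2.1),
$$S_n(\mathcal A)\le\sum_{Q\text{ good}}|Q|\,\psi_k(A_Q,R+2\varepsilon)+C\varepsilon\,\psi_{k_1}(0,1),\tag{5.3}$$
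where $k=n\ell^{2m}$ and $k_1=n(3\tau)^{2m}$.

*Transfer to intensity $n'$.* Define $\ell'$ by $n'\ell'^{2m}=k$. Then $\ell'^m\le C(\varepsilon,\varepsilon')\delta'/B$. So for large $B$ the side $\ell'$ is small, and all classes built below have diameter at most $\delta'$.

Pack $I^m$ with cubes $Q'$ of side $\ell'$, leaving volume at most $\varepsilon$. Adding members of $\mathcal H_{Q'}(0,c)$ to the constant $c_0$ shows that $\psi_k(0,1)\le CV'$. Cubes of side $3\ell'/q$ show in the same way that $\psi_{k_1}(0,1)\le CV'$.

Let $\varphi$ be a smooth probability density supported in $I^m$, and put
$$\tilde f(x)=\int f_0((1-\tau)x+\tau u)\varphi(u)\,du .$$
Then $\tilde f$ is smooth, $\tilde f\in\mathcal F$, and $\|\tilde f-f_0\|_*\le\varepsilon$. On $Q^\circ$, for good $Q$, we have $|D^m\tilde f-A_Q|\le C(\tau+\varepsilon'q^m)\le\varepsilon$.

Consider the pairs consisting of $\|f\|_*$ and the distribution of $D^mf$ under Lebesgue measure, for smooth $f\in\mathcal F$. They form a totally bounded set, with the Prokhorov metric in the second coordinate. So some $f_1$, from a finite list of smooth members of $\mathcal F$ depending only on $\varepsilon$, has its pair within $\varepsilon$ of that of $\tilde f$. For large $B$, $D^mf_1$ stays within $\varepsilon$ of its central value $A_{Q'}$ on each $Q'$.

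Add to $f_1$ arbitrary members of the sets $\mathcal H_{Q'}(A_{Q'},R+5\varepsilon)$. The resulting functions $f$ have $\|f\|_\alpha\le K+C\varepsilon$ and $-\varepsilon\le f\le1+\varepsilon$. Hence $(1-C'\varepsilon)f+C'\varepsilon c_0\in\mathcal F$ for a suitable $C'$, and by (2.1)
$$V'\ge(1-C'\varepsilon)\sum_{Q'}|Q'|\,\psi_k(A_{Q'},R+5\varepsilon).$$

The volume distributions of the $A_Q$ and the $A_{Q'}$ can be matched within $3\varepsilon$, except for mass $C\varepsilon$. Also $\psi_k(A,R+2\varepsilon)\le\psi_k(A',R+5\varepsilon)$ when $|A-A'|\le3\varepsilon$, by inclusion of the classes. So the right side of (5.3) is at most $(1+C\varepsilon)V'$. Q.E.D.

It follows that
$$V(n,\delta)/v(n\delta^2)\to1\quad\text{as }n\delta^2\to\infty,\ \text{uniformly in }\delta\le1.\tag{5.4}$$
Since $V$ is monotone in $\delta$, we also get $v(k)\le(1+o(1))v(k')$ for $k'\ge k\to\infty$.

**(5.5) Lemma.** *Let $0<\eta<1$, $k\ge1$ and $k'\ge1/\eta$. Then*
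$$(1-\varepsilon)\big[(1-\eta)v(k)+\eta^{1/2}v(\eta k')\big]-C_\varepsilon\ \le\ v(kk')\ \le\ (1+\varepsilon)\big[v(k)+v(k')\big]+C_\varepsilon .$$

*Proof.* Put $n=kk'$ and $\delta=k^{-1/2}$. Let $\mathcal B$ be a $\delta$-net of $\mathcal F$ with $\log|\mathcal B|\le C/\delta$. Then $|S_k(\mathcal B)-v(k)|\le C$. By Lemma 2.4, used in both directions, $S_n(\mathcal B)$ equals $v(k)$ up to a factor $e^{\pm\varepsilon}$ and an additive error $C_\varepsilon$.

For the upper bound, apply (2.2) with $w=n\delta$ to the variables
$$\sup\{Y_n(f')-Y_n(f):f'\in\mathcal F,\ |f'-f|\le\delta\},\qquad f\in\mathcal B .$$
This gives $v(n)\le S_n(\mathcal B)+(1+\varepsilon)V(n,2\delta)+C_\varepsilon$. Now use (5.2) and Lemma 5.1.

For the lower bound, take $\mathcal A\subset\mathcal F$ of diameter at most $\delta$, and fix $h_0\in\mathcal A$. For $f\in\mathcal B$ let
$$Z_f=\sup_{h\in\mathcal A}\big[Y_n((1-\eta)f+\eta h)-Y_n((1-\eta)f+\eta h_0)\big].$$
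Each $Z_f$ has mean $n^{1/2}\eta^{1/2}S_{\eta n}(\mathcal A)$. By the convexity of $\mathcal F$, (2.1) and (2.2),
$$\begin{aligned}v(n)&\ge S_n((1-\eta)\mathcal B)+n^{-1/2}E\min_fZ_f\\&\ge(1-\eta)S_n(\mathcal B)+(1-\varepsilon)\eta^{1/2}S_{\eta n}(\mathcal A)-C_\varepsilon .\end{aligned}$$
Take the supremum over $\mathcal A$, apply Lemma 5.1 to $V(\eta n,\delta)$, and rename $\varepsilon$. Q.E.D.

*Proof of Theorem 1.* The upper bound in Lemma 5.5 gives $v(k^2)\le3v(k)$ for large $k$. Together with the near monotonicity of $v$, this shows that the numbers $v(n^\beta)$, for fixed $\beta>0$, are all of the same order.

Let $0<\beta_1<\beta_2$. Use the lower bound with $k=n^{\beta_1}$ and $k'=n^{\beta_2-\beta_1}$. It gives
$$\liminf v(n^{\beta_2})/v(n^{\beta_1})\ge1-\eta+c\eta^{1/2},$$
where $c>0$ depends on $\beta_1,\beta_2$ but not on $\eta$. Taking $\eta$ small,
$$\liminf_{n\to\infty}v(n^{\beta_2})/v(n^{\beta_1})>1.\tag{5.6}$$

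For $0<\beta'<1$ put $\delta=n^{(\beta'-1)/2}$. Then $V(n,\delta)\sim v(n^{\beta'})$ by (5.4), and $N=n^{\min\{1,d(1-\beta')/2\}}$.

If $\beta'<\beta$ and $\varepsilon$ is small, (5.6) and Proposition 2.6 give $\Gamma_n(u_n)\le C_\varepsilon NL$.

If $\beta'>\beta$ and $\varepsilon$ is small, (5.6) and Proposition 4.1 give $EZ\ge u_n+2$ for large $n$. So by (4.2), $\Gamma_n(u_n)\ge N/(C_\varepsilon L^{10d+2})$.

Let $\beta'\to\beta$ to obtain the limit. If $\beta<1-2/d$, both values of $\beta'$ can be chosen with $N=n$, which gives the last assertion. Q.E.D.

*Proof of the Corollary.* For $d\ge3$, fix $0<\beta<1-2/d$ and use $e(n^\beta)\ge ce(n)$.

For $d=2$, Lemma 5.5 with $\eta=1/4$ and $k'=4k$ gives $v(4k^2)\ge1.2\,v(k)$ for large $k$. Hence $\limsup_nv(n^\beta)/v(n)\to0$ as $\beta\to0$. The upper bound in the same lemma then shows that $\liminf_nv(n^{1-\beta})/v(n)\to1$.

So for some small $\beta>0$ and all large $n$ we have $e(n^\beta)\le ae(n)\le e(n^{1-\beta})$. Apply Theorem 1 at both ends. Q.E.D.

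*Proof of Theorem 3.* The variable $M_n(u_n)$ is the Hamming distance from the sample to a set of probability $\exp(-\Gamma_n(u_n))$. By bounded differences,
$$\exp(-\Gamma_n(u_n))\le\exp\big(-2(EM_n(u_n))^2/n\big).$$
So $EM_n(u_n)\le(n\Gamma_n(u_n))^{1/2}$, and Markov's inequality gives the upper bound.

For the lower bound, take the $Z$ used in proving Theorem 1 or 2. By (4.2), $Z\ge u_n+c\kappa$ with probability tending to 1. Any sample with $\|\nu_n\|\le u_n$ has $Z\le u_n$. By iii) of Proposition 4.1, at least $(nN)^{1/2}/(C_\varepsilon L^{5d})$ points must be moved. In the critical case, let $\beta'\downarrow\beta$. Q.E.D.

## 6. The Gaussian Limit and Convex Sets

*Proof of Theorem 4.* Write $G(g)=W(g-\int g\,dP)$, with $W$ white noise on $I^d$.

Let $\mathcal A$ be the class of bump functions from the proof of Theorem 2. Take the heights and the fixed number $b$ small enough that $\mathcal A+\theta\subset\mathcal F$ for $\theta\in\Theta$. Let $\mathcal G$ be the symmetric class of all differences $g_\omega-g_{\omega'}$ of test functions on $\mathcal A$. Choosing the bumps separately for each $\theta$ gives
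$$E\sup_{\mathcal G}W\ge c_1\kappa,\qquad\text{while}\qquad\sup_{\mathcal G}G\le2\|G\| .$$

Let $\Pi_r$ be the orthogonal projection on $E_r$. By (4.3), the projection $\Pi_r-\Pi_{2r}$ contributes at most
$$Cr^{-d/2}(\kappa^2\delta r^m)^{1/2}=C\kappa(\delta/r)^{1/2}$$
to the expected supremum. The coarsest projection contributes at most $C\delta$. Summing over dyadic scales,
$$E\sup_{\mathcal G}W(\Pi_rg)\le C\kappa(\delta/r)^{1/2}.$$

Take $r=B\delta$ with $B$ a large constant, and put $Z=\sup_{\mathcal G}W(g-\Pi_rg)$. Then $EZ\ge c_1\kappa/2$, and each variable in the supremum has variance at most $C\kappa^2\delta^d$.

The process $G(g)-W(g-\Pi_rg)$ is independent of the process $W(g-\Pi_rg)$. By Anderson's inequality and Gaussian concentration,
$$\Pr\{\|G\|\le c_1\kappa/8\}\le\Pr\{Z\le c_1\kappa/4\}\le\exp(-c\delta^{-d})=\exp(-c\kappa^{-\gamma}).$$

For the converse, let $\Pi$ denote averaging over the grid cubes of side $\delta=1/j$. The variables $G(\chi_f-\Pi\chi_f)$ have variance at most $C\delta$. Their increments have variance at most $\|f-f'\|_\infty$. By the entropy integral, their expected supremum norm is at most
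$$C\int_0^{C\delta^{1/2}}u^{-\zeta}\,du\le C\kappa .$$
Thus removing $M=j^d$ terms from an orthogonal expansion of $G$ leaves a remainder of norm $O(M^{-1/\gamma})$, in mean and hence in mean square. Li and Linde (1999, Proposition 4.1) show that such a bound for all $M$ implies $-\log\Pr\{\|G\|\le t\}\le Ct^{-\gamma}$.

For the coupling, choose $j^d$ between $Bn$ and $2^dBn$, and let $\bar\nu_n(g)=\nu_n(\Pi g)$. This is the conditional mean of $\nu_n$ given the counts in the cubes, so it takes at most $(CB)^n$ values.

For large $n$ we have $\delta\ge\delta_n$. Cover $\mathcal F$ by sets of diameter $\delta$, and use (2.3), Jensen's inequality, and (2.2) with $w=Cn\delta$. This gives
$$E\|\nu_n-\bar\nu_n\|\le C\kappa\le C(Bn)^{-1/\gamma}.$$

Put $t=(B^{1/2}n)^{-1/\gamma}$. By Markov's and Anderson's inequalities, every coupling satisfies
$$\Pr\{\|\nu_n-G\|\le t\}\le CB^{-1/(2\gamma)}+(CB)^n\Pr\{\|G\|\le2t\}.$$
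The last probability is at most $\exp(-cB^{1/2}n)$. So the right side is below $1/2$ for large $B$. Q.E.D.

*Proof of Theorem 5.* Let $d=2$ or $3$, $\alpha=2$ and $K=1/8$. Put $p(x)=\frac12-\frac14|x-x_0|^2$, where $x_0$ is the center of $I^m$. For $f\in\mathcal F$, both $p$ and $p+f$ are concave with values in $[0,1]$, so their subgraphs are convex.

The map $(x,y)\mapsto(x,\,y-p(x)\bmod1)$ preserves $P$. Up to a fixed null set, it carries the region between these two graphs to the subgraph of $f$.

So for $\nu_n$, for $G$ and for their difference, the supremum over convex sets is at least half the norm $\|\cdot\|$ of the image process. The Corollary now gives the assertion for $d=3$. For $d=2$, where $\gamma=8$, Theorem 4 gives the coupling bound and the lower bound on $-\log\Pr\{\sup_A|G(A)|\le t\}$.

The proof of the matching upper bound used only two properties of the class. The first is that the grid squares of side $\delta$ meeting a boundary have total area $O(\delta)$. The second is that the entropy in $L^1(P)$ at radius $\rho$ is $O(\rho^{-1/2})$. Planar convex sets have both properties, the second by Bronshtein's theorem (see Dudley, 2014). Q.E.D.
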